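# Testing Symmetry of Regression Errors: The Minimax Cost of Estimated Coefficients under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how much power a test of error symmetry must lose because the regression coefficients are unknown. The model is linear, with $n$ observations and $1\le p\le n/20$ Gaussian regressors independent of the error. The error density is bounded, has bounded variance and has smoothness $s>1/4$. The minimax $L^2$ separation rate is obtained up to constants and has four regimes. The classical rate $n^{-2s/(4s+1)}$ survives if and only if $p=O(n^{(4s-3)/(4s+1)})$. The minimax rate is attained by a kernel test that controls size in finite samples whenever the observations are centrally symmetric. For $s<3/4$ and fixed $p$, every test based only on least-squares residuals misses this rate by a power of $n$. A second test controls size under conditional symmetry for arbitrary designs, provided that the coefficients lie in a ball of radius $n$.

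**Keywords:** conditional symmetry; many regressors; minimax testing; nonparametric kernel testing; smoothing parameter selection; symmetry test

**MSC:** 62G10; 62G20; 62C20

**JEL:** C12; C14

## 1. Introduction

Symmetry of the error distribution underlies much of the theory of adaptive estimation in regression (Bickel [1]; Newey [2]), and many tests of it are available. Some use kernel smoothing (Fan and Gencay [3]; Ahmad and Li [4]; Zheng [5]). Others use empirical processes (Bai and Ng [6]) or locally optimal scores (Cassart, Hallin and Paindaveine [7]). Fernandes, Mendes and Scaillet [8] compare the two halves of a density by means of asymmetric kernels, and Hirukawa and Sakudo [9] ("HS" hereafter) extend that test to the generalized gamma kernels.

HS take up two questions that arise when such a test is applied to residuals. When is estimation of the regression function harmless? How should the amount of smoothing be chosen for power? Their answers concern one statistic. This paper answers both questions for the class of all tests, in the linear model with $p$ Gaussian regressors and an independent error of smoothness $s>1/4$.

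The main result, Theorem 2, gives the exact order of the smallest detectable asymmetry for all $1\le p\le n/20$. It yields a necessary and sufficient condition for estimation to leave the rate unchanged. For $s=2$ the condition is $p=O(n^{5/9})$.

The result also shows that the usual practice of estimating first and testing afterwards can be inefficient. For $s=1/2$ and a single regressor, the optimal rate is $n^{-1/3}(\log n)^{1/6}$. No function of the least-squares residuals does better than $(n\log n)^{-1/4}$ (Theorem 4). The optimal test searches over slopes that least squares cannot tell apart.

The benchmark $n^{-2s/(4s+1)}$ is the goodness-of-fit rate of Ingster [10]. The closest work on residuals appears to be Mammen [11], who shows that their empirical process can be dominated by bias when $p^2/n\to\infty$. That result concerns particular residuals and does not bound the power of all tests. Collier [12] obtains testing rates up to logarithms when the nuisance parameter is a scalar shift. Butucea [13] treats testing under a known convolution, and one of the four regimes below has the logarithmic form familiar from that problem. Compton and Schramm [14] study estimation of the slope under an unknown error law.

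Several ingredients are borrowed. The statistic is a cross statistic in the sense of Shekhar, Kim and Ramdas [15]. Its calibration uses self-normalization under symmetry (Efron [16]) and a confidence set for the nuisance parameter (Berger and Boos [17]). The lower bound combines Ingster's random signs with oscillations hidden in an unknown direction, an idea found in Diakonikolas, Kane and Stewart [18] and Bruna et al. [19]. The step that makes it sharp for every $p$ is Lemma A4, which removes the dependence among residuals at the cost of a factor $\sqrt2$.

Section 2 reviews the problem. Section 3 presents the tests and the minimax rate. Section 4 treats unknown smoothness, Section 5 treats least-squares residuals, and Section 6 concludes. All proofs are in the Appendix.

Throughout, $\varphi$ is the standard normal density, $\hat f(\omega)=\int e^{i\omega x}f(x)\,dx$, and $|\cdot|$ is the Euclidean norm. The norms of $L^2(\mathbb R)$ and $L^2[0,K]$ are $\|\cdot\|_2$ and $\|\cdot\|$. Positive constants $c,C$ may change from line to line and depend only on the quantities $(s,L,\alpha,\varepsilon)$ introduced below. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity.

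## 2. Symmetry Tests with Estimated Coefficients: A Brief Review

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where

$$Y=X'\beta+U .$$

The intercept is absorbed in $U$. If $U$ has density $f$, its asymmetry is measured by

$$\Delta^2(f)=\inf_\theta\int\{f(\theta+x)-f(\theta-x)\}^2dx=\inf_\theta\frac4\pi\int_0^\infty\big[\operatorname{Im}\{e^{-i\omega\theta}\hat f(\omega)\}\big]^2d\omega. \tag{1}$$

Up to normalization, this is the integrated squared error of [4,8,9], minimized over the center.

**Definition 1.** The class $\mathcal F(s,L)$ consists of densities $f\le L$ with variance at most $L$ such that $\int_{|\omega|>T}|\hat f|^2\le LT^{-2s}$ for all $T\ge1$.

The last condition holds on Sobolev balls of order $s$. The uniform density, for which HS report size distortions, has $s=1/2$.

Theorem 3 of HS considers a smoothing parameter of order $n^{-q}$ and a regression estimator converging at rate $n^{-r}$. It states that estimation does not affect the null limit if $r>1-5q/4$, $r>q/2$ and $r\le1/2$. Away from the origin their kernels have width of order $n^{-q/2}$. The frequency cutoff $K$ used below plays the role of the reciprocal of this width.

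## 3. Rate-Optimal Tests for Symmetry and Conditional Symmetry

### 3.1. The Test Statistic and Its Size

Split the sample into three parts of size $m=\lfloor n/3\rfloor$, and let $\sum_{(j)}$ denote summation over part $j$. Fix $K\ge1$.

The first part supplies a finite set $\mathcal B$ of candidate slopes. Let $\hat\beta$ be its least-squares slope, computed with an intercept. Let $\hat\Sigma$ be the sample covariance matrix of its regressors, with divisor $m$. The two choices of $\mathcal B$ are

$$\mathcal B_1=\{\hat\beta\},\qquad \mathcal B_2=\hat\beta+\hat\Sigma^{-1/2}\mathcal N .$$

Here $\mathcal N$ is a $(1/K)$-net of the ball of radius $R\sqrt{p/n}$ in $\mathbb R^p$ with at most $(1+2RK\sqrt{p/n})^p$ points, and $R$ is a constant. A generalized inverse is used if necessary.

For $b\in\mathcal B$ and $\theta\in\mathbb R$, put $W_i=Y_i-X_i'b$ and

$$S_{j,\theta}(\omega)=\frac1m\sum\nolimits_{(j)}\sin\omega(W_i-\theta),\qquad \psi_\theta(x)=\int_0^KS_{2,\theta}(\omega)\sin\omega(x-\theta)\,d\omega .$$

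The statistic and its scale are

$$T(b,\theta)=\frac1m\sum\nolimits_{(3)}\psi_\theta(W_i)=\langle S_{2,\theta},S_{3,\theta}\rangle,\qquad V(b,\theta)=\frac1m\Big\{\sum\nolimits_{(3)}\psi_\theta^2(W_i)\Big\}^{1/2}.$$

For a nominal level $\alpha$, set $t=\log(3\,\#\mathcal B/\alpha)$ and

$$I_b=\Big\{\theta:\Big(\sum\nolimits_{(3)}(W_i-\theta)\Big)^2\le2t\sum\nolimits_{(3)}(W_i-\theta)^2\Big\}.$$

The test $\Psi(\mathcal B,K)$ rejects if there is a $b\in\mathcal B$ such that

$$T(b,\theta)>\sqrt{2t}\,V(b,\theta)\quad\text{for every }\theta\in I_b. \tag{2}$$

**Theorem 1.** *If $(X,Y)$ is centrally symmetric about some point, then $\Psi(\mathcal B,K)$ rejects with probability at most $\alpha$, for every $n\ge3$, $p$ and $K$.*

No density or moment is required. The condition holds whenever $U$ is symmetric and independent of a centrally symmetric $X$.

### 3.2. The Minimax Separation Rate

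Power is studied under the following assumptions.

**Assumption 1.** $X$ is normal, with unknown mean and unknown nonsingular covariance matrix $\Sigma$.

**Assumption 2.** $U$ is independent of $X$ and has a density $f\in\mathcal F(s,L)$.

Define

$$\Lambda_1(K)=\exp\Big(\frac{pK^2}{n}\Big),\qquad \Lambda_2(K)=p\log\Big(e+\frac{pK^2}{n}\Big),\qquad\Lambda=\min(\Lambda_1,\Lambda_2).$$

For $1\le p\le n/20$, let $K_*>1$ be the unique solution of

$$K^{-2s}=\frac{\Lambda(K)+\sqrt{K\Lambda(K)}}{n},\qquad\text{and put }\ \rho_n=K_*^{-s}. \tag{3}$$

**Theorem 2.** *Let $s>1/4$, $L\ge L_0(s)$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1-\alpha)$, where $L_0(s)\ge1$ is a sufficiently large constant. There are constants $c,C,c_1,R,n_0$ such that the following hold for all $n\ge n_0$ and $1\le p\le n/20$.*

*(i) Use $\Psi(\mathcal B_1,c_1K_*)$ if $\Lambda_1(K_*)\le e\Lambda_2(K_*)$, and $\Psi(\mathcal B_2,K_*)$ otherwise. Under Assumptions 1 and 2, this test rejects with probability at least $1-\varepsilon$ whenever $\Delta(f)\ge C\rho_n$. For $s\ge1$ the first case always applies.*

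*(ii) Let $X\sim N(0,I_p)$ be independent of $U$. Consider any test that rejects with probability at most $\alpha$ whenever $f=\varphi$ and $|\beta|\le n$. There are $|\beta|\le n$ and $f\in\mathcal F(s,L)$ with $\Delta(f)\ge c\rho_n$ at which it rejects with probability at most $\alpha+\varepsilon$.*

The two terms in $\Lambda$ correspond to two strategies. An error in the slope blurs $f$ with normal noise whose variance is of order $p/n$. One may accept the blur, at the price $\Lambda_1$. One may instead search for the slope that removes it, at the multiplicity price $\Lambda_2$. Part (ii) shows that no other strategy improves on the better of the two.

**Corollary 1.** *Let $s>1/4$ and $1\le p\le n/20$, and put*

$$\gamma_1=\frac{4s-3}{4s+1},\qquad\gamma_2=\frac{4s-3}{4s-1},\qquad\gamma_3=\frac1{2s+1}.$$

*Then $\rho_n\asymp n^{-2s/(4s+1)}$ if and only if $p=O(n^{\gamma_1})$. If $p\asymp n^\gamma$ with $0\le\gamma\le1$, the order of $\rho_n$ is given in Table 1.*

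**Table 1.** The Minimax Separation Rate.

| Regime | Range | Order of $\rho_n$ |
|---|---|---|
| I | $\gamma\le\gamma_1$ | $n^{-2s/(4s+1)}$ |
| II | $\gamma>\gamma_1$, and at least one of $s\ge1$, $\gamma\le\gamma_2$, $\gamma=1$ | $\{p/(n\log n)\}^{s/2}$ |
| III | $s<1$ and $\gamma_2<\gamma<\gamma_3$ | $(\sqrt{p\log n}/n)^{2s/(4s+1)}$ |
| IV | $s<1$ and $\gamma_3\le\gamma<1$ | $\{p(\log n)/n\}^{1/2}$ |

All four regimes occur when $3/4<s<1$. For fixed $p$, estimation leaves the rate unchanged exactly when $s\ge3/4$.

For $s=2$, write $\sqrt{p/n}=n^{-r}$. Regime I is then $r\ge2/9$, and its cutoff $K_*\asymp n^{2/9}$ corresponds to $q=4/9$ in HS. At this $q$ their conditions require $r>4/9$. The comparison is only indicative, because HS measure estimation error uniformly.

### 3.3. Extension to Conditional Symmetry and Non-Gaussian Designs

Theorem 1 does not cover skewed regressors or arbitrary heteroskedasticity. Let $Z=(1,X')'$ and $\Theta=\{\vartheta\in\mathbb R^{p+1}:|\vartheta|\le n\}$, and consider

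$$H_0^c:\ \text{for some }\vartheta\in\Theta,\ \ Y-Z'\vartheta\text{ is symmetric about zero given }X.$$

Let $\mathcal B_3$ be an $n^{-2}$-net of $\{b\in\mathbb R^p:|b|\le n\}$ with at most $(3n^3)^p$ points. Define

$$\zeta_i(\omega)=\sin\{\omega(Y_i-Z_i'\vartheta)\}\,e^{i\omega(Z_i'\vartheta-X_i'b)},\qquad S_j=\frac1m\sum\nolimits_{(j)}\zeta_i .$$

Regard complex $L^2[0,K]$ as a real Hilbert space, and put

$$T^c=\langle S_2,S_3\rangle,\qquad V^c=\frac1m\Big\{\sum\nolimits_{(3)}\langle S_2,\zeta_i\rangle^2\Big\}^{1/2},\qquad t=\log(\#\mathcal B_3/\alpha).$$

The test $\Psi^c(K)$ rejects if, for some $b\in\mathcal B_3$, $T^c>\sqrt{2t}\,V^c$ for every $\vartheta\in\Theta$.

**Assumption 3.** For each $v\ne0$, $E(X'v)^2\le L|v|^2$, and $X'v$ divided by its standard deviation has a density bounded by $L$.

Every isotropic log-concave design, symmetric or not, satisfies this assumption.

**Theorem 3.** *(i) Under $H_0^c$, for every distribution of $X$ and every $K$, $\Psi^c(K)$ rejects with probability at most $\alpha$.*

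*(ii) Suppose that Assumptions 2 and 3 hold with $s\ge1/2$ and $L\ge1$, and that $|\beta|\le n$. Put*

$$\bar\rho_n^2=\Big(\frac{\sqrt{p\log n}}{n}\Big)^{4s/(4s+1)}+\frac{p\log n}{n},\qquad K=\max(1,\bar\rho_n^{-1/s}).$$

*For large $n$, $\Psi^c(K)$ rejects with probability at least $1-\varepsilon$ whenever $\Delta(f)\ge C\bar\rho_n$.*

In regimes III and IV, $\bar\rho_n\asymp\rho_n$. By Theorem 2(ii), $\Psi^c$ is therefore rate optimal in these regimes over the designs of Assumption 3, when $1/2\le s<1$.

## 4. Smoothing Parameter Selection

Equation (3) gives the order of the power-optimal cutoff, but it involves $s$. The multiscale device of Spokoiny [20] removes this dependence.

**Step 1:** Let $K$ run over the powers of two in $[1,n]$.

**Step 2:** For each $K$, carry out $\Psi(\mathcal B_1,K)$ and $\Psi(\mathcal B_2,K)$ at level $\alpha/\{2(1+\log_2n)\}$, with $R^2=16L/\varepsilon$.

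**Step 3:** Reject if any of these tests rejects.

**Proposition 1.** *Under the condition of Theorem 1, this procedure has size at most $\alpha$. Under the conditions of Theorem 2(i), it has power at least $1-\varepsilon$ for large $n$ whenever $\Delta(f)\ge C\rho_n\sqrt{\log\log n}$.*

## 5. Performance of Tests Based on Least-Squares Residuals

Let $\hat U\in\mathbb R^n$ be the residual vector from the full-sample regression of $Y$ on $(1,X)$. The statistics in the simulation study of HS, including their data-driven smoothing parameters, are functions of $\hat U$.

**Theorem 4.** *Suppose that Assumption 1 holds and $U$ is independent of $X$. Let $s>1/4$, $L\ge L_0(s)$ and $\varepsilon\in(0,1)$. For large $n$ and $1\le p\le n/20$, there is an $f\in\mathcal F(s,L)$ with*

$$\Delta(f)\ge c\Big(\frac{p}{n\log n}\Big)^{s/2}$$

*such that, for every test based on $\hat U$, the rejection probability at $f$ exceeds that at $\varphi$ by at most $\varepsilon$.*

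This bound exceeds $\rho_n$ by a power of $n$ throughout regimes III and IV, which include every fixed $p$ when $s<3/4$. No choice of kernel, smoothing parameter or critical value computed from $\hat U$ can close the gap. Both lower bounds use only the normal null, so they also apply to tests of normality.

## 6. Conclusions

Under Gaussian design, the cost of unknown coefficients in testing error symmetry is described by the single equation (3). A least-squares slope from a separate subsample suffices for $s\ge1$. For rougher densities, searching over slopes can gain a power of the sample size.

The results concern rates. The critical values are conservative, and no simulations are reported. The sets $\mathcal B_2$ and $\mathcal B_3$ can be exponentially large in $p$, and it remains open whether the rates of regimes III and IV are attainable in polynomial time when $p$ grows.

## Appendix A

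The following standard facts are used.

**(F1)** *Bernstein's inequality* [21]. For $m$ i.i.d. variables bounded by $M$ with variance at most $\sigma^2$, the centered sum exceeds $C(\sigma\sqrt{mx}+Mx)$ in absolute value with probability at most $2e^{-x}$. Its $L^q$ norm is at most $C(\sigma\sqrt{mq}+Mq)$ for $q\ge2$.

**(F2)** *Talagrand's inequality* ([21], Chapter 12). Let $\zeta_i$ be i.i.d. in a separable Hilbert space, with $\|\zeta_i\|\le M$ and $E\langle u,\zeta_i\rangle^2\le\sigma^2\|u\|^2$ for all $u$. With probability at least $1-e^{-x}$, the centered mean of $m$ terms has norm at most $C(M/\sqrt m+\sigma\sqrt{x/m}+Mx/m)$.

**(F3)** The least singular value of an $N\times p$ standard normal matrix, $N\ge p$, is at least $\sqrt N-\sqrt p-x$ with probability at least $1-e^{-x^2/2}$ [22].

**(F4)** For independent $\chi^2_p$ and $\chi^2_{N-p}$, the ratio $B=\chi_p^2/(\chi_p^2+\chi^2_{N-p})$ is $\mathrm{Beta}(p/2,(N-p)/2)$ and is independent of the denominator. Moreover, $\Pr(B\le yp/N)\le(ey)^{p/2}$ for $0<y<1$ ([23], Lemma 2.2).

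Write $\Lambda_*=\Lambda(K_*)$ and $D_*=pK_*^2/n$. Equation (3) gives $K_*^{2s+1/2}\le n\le2K_*^{2s+1}e^{K_*^2/20}$. Hence, for large $n$,

$$\sqrt{\log n}\le K_*\le n^{2/(4s+1)}. \tag{A1}$$

### Appendix A.1. Proof of Theorem 1

Let $(x_0,y_0)$ be the center of symmetry. Condition on the first two parts, fix $b\in\mathcal B$, and put $\theta_b=y_0-x_0'b$. Given their absolute values, the variables $W_i-\theta_b$ in the third part have independent fair signs. The function $\psi_{\theta_b}$ is odd about $\theta_b$. Hoeffding's inequality therefore gives

$$\Pr(\theta_b\notin I_b)\le2e^{-t},\qquad\Pr\{T(b,\theta_b)>\sqrt{2t}\,V(b,\theta_b)\}\le e^{-t}.$$

Condition (2) implies one of these two events. Summing over $b$ gives $3\,\#\mathcal B\,e^{-t}=\alpha$. □

### Appendix A.2. Proofs of Theorem 2(i) and Proposition 1

Two lemmata are needed.

**Lemma A1.** *Let $W_1,\dots,W_m$ be i.i.d. with density at most $L$. Let $J$ be an interval of length at most $\eta\le1/K$. Let $u_\theta$ be a nonrandom $C^1$ curve in $L^2[0,K]$ with $\|u_\theta\|+\eta\|\partial_\theta u_\theta\|\le A$ on $J$, and put $h_\theta(x)=\int_0^Ku_\theta(\omega)\sin\omega(x-\theta)\,d\omega$. If $2\le q\le m/K$, then with probability at least $1-2e^{-q}$,*

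$$\sup_{J}\Big|\frac1m\sum_i h_\theta(W_i)-Eh_\theta(W_1)\Big|\le CA\sqrt{\frac qm},\qquad\sup_J\frac1m\Big\{\sum_i h_\theta^2(W_i)\Big\}^{1/2}\le\frac{CA}{\sqrt m}.$$

**Lemma A2.** *Let Assumptions 1 and 2 hold with $s>1/4$, and condition on the first part. Suppose that $1\le K\le K_*$, that $t\le m/4$, and that some $b\in\mathcal B$ has $\tau^2:=(b-\beta)'\Sigma(b-\beta)$ bounded by a constant. Put $\bar t=t+\log(e+K^2/n)$. For large $n$, (2) holds with probability at least $1-\varepsilon/2$ if*

$$\Delta^2(f)\ge C\Big\{K^{-2s}+e^{2K^2\tau^2}\,\frac{\bar t+\sqrt{K\bar t}}{n}\Big\}. \tag{A2}$$

*The constant does not depend on $t$.*

#### Appendix A.2.1. Proof of Lemma A1

Let $h$ be $h_\theta$ or $\eta\,\partial_\theta h_\theta$. The Cauchy–Schwarz inequality gives $\sup|h|\le A\sqrt K$, and Plancherel's identity gives $Eh^2(W_1)\le CA^2$. Apply (F1) to $h$ and to $h^2$. Since $qK\le m$,

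$$\Big\|\sum_i\{h(W_i)-Eh(W_i)\}\Big\|_{L^q}\le CA\sqrt{qm},\qquad\Big\|\sum_i h^2(W_i)\Big\|_{L^q}\le CA^2m.$$

For a scalar or Euclidean vector function $F$ and $\theta_0\in J$, we have $\sup_J|F|\le|F(\theta_0)|+\int_J|F'|$. By Minkowski's inequality, both suprema in the lemma satisfy the stated bounds in $L^q$. Markov's inequality completes the proof. □

#### Appendix A.2.2. Proof of Lemma A2

The variable $W=Y-X'b$ is $U$ plus an independent normal variable of variance $\tau^2$. Its density $f_b$ is therefore at most $L$. Put

$$\mu_\theta=ES_{j,\theta}=\operatorname{Im}(e^{-i\omega\theta}\hat f_b),\qquad M_\theta=\|\mu_\theta\|.$$

By (1) and Definition 1, for every $\theta$,

$$M_\theta^2\ge e^{-K^2\tau^2}\{\pi\Delta^2(f)/4-LK^{-2s}\}. \tag{A3}$$

Let $\eta=\min(1/K,n^{-1/2})$ and $\delta=K^{-s}+\sqrt{K/n}$. Summation over dyadic intervals gives $\int_0^K\omega^2|\hat f|^2\le CK^{2-2\min(s,1/2)}$. Hence $\eta\|\partial_\theta\mu_\theta\|\le C\delta$.

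Let $\tilde f_b$ be the empirical characteristic function of the second part. Since $E\|\tilde f_b-\hat f_b\|^2\le K/m$, with probability at least $1-\varepsilon/8$,

$$\|S_{2,\theta}-\mu_\theta\|+\eta\|\partial_\theta(S_{2,\theta}-\mu_\theta)\|\le2\|\tilde f_b-\hat f_b\|\le C\delta\quad\text{for all }\theta. \tag{A4}$$

Let $\bar W$ be the mean of the third part. Because $t\le m/4$, every $\theta\in I_b$ satisfies

$$(\theta-\bar W)^2\le4tm^{-2}\sum\nolimits_{(3)}(W_i-\bar W)^2 .$$

Also $t\ge1$. By Markov's inequality, with probability at least $1-\varepsilon/8$, the set $I_b$ lies in $I^*=\{\theta:|\theta-EW|\le C\sqrt{t/n}\}$.

Cover $I^*$ by $N\le C\sqrt t\,(1+K/\sqrt n)$ intervals $J$ of length $\eta$, and put $q=\log(16N/\varepsilon)$. Then $q\le C\min(\bar t,\log n)$. By (A1) and $s>1/4$, we have $qK\le m$ for large $n$.

On each $J$, apply Lemma A1 twice with $A=\inf_JM_\theta+C\delta$. The first application is to the second part, with $u_\theta=\mu_\theta$. The second is to the third part, with $u_\theta=S_{2,\theta}$, conditionally on a second part satisfying (A4). Observe that

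$$T-M_\theta^2=\langle\mu_\theta,S_{2,\theta}-\mu_\theta\rangle+\langle S_{2,\theta},S_{3,\theta}-\mu_\theta\rangle .$$

Outside a further event of probability $4Ne^{-q}=\varepsilon/4$, it follows that

$$T-\sqrt{2t}\,V\ge M_\theta^2-C\sqrt{\bar t/n}\,(M_\theta+\delta)\quad\text{for all }\theta\in I^*.$$

The right-hand side is positive once

$$M_\theta^2\ge C\{(\bar t+\sqrt{K\bar t})/n+K^{-s}\sqrt{\bar t/n}\}.$$

This follows from (A2) and (A3), because $e^{K^2\tau^2}K^{-s}\sqrt{\bar t/n}\le K^{-2s}+e^{2K^2\tau^2}\bar t/n$. □

#### Appendix A.2.3. Proof of Theorem 2(i)

We have $E|\hat\Sigma^{1/2}(\hat\beta-\beta)|^2=p\operatorname{Var}(U)/m\le4Lp/n$. Take $R^2=16L/\varepsilon$. Apply Markov's inequality, and (F3) with $N=m-1$ and $x=\sqrt m/4$. For large $n$, with probability at least $1-\varepsilon/2$,

$$|\hat\Sigma^{1/2}(\hat\beta-\beta)|\le R\sqrt{p/n}\qquad\text{and}\qquad\Sigma\preceq16\hat\Sigma .$$

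Work on this event.

Suppose first that $\Lambda_1(K_*)\le e\Lambda_2(K_*)$, so that $e^{D_*}\le e\Lambda_*$. For $b=\hat\beta$ we have $\tau^2\le16R^2p/n$. Choose $c_1\le1$ so small that $K=c_1K_*$ satisfies $2K^2\tau^2\le D_*/4$. Here $t$ is constant and $\bar t\le Ce^{D_*/4}$. The right-hand side of (A2) is thus at most

$$C\{K_*^{-2s}+(\Lambda_*+\sqrt{K_*\Lambda_*})/n\}=2C\rho_n^2 .$$

Otherwise $\Lambda_*=\Lambda_2(K_*)$, and some $b\in\mathcal B_2$ has $K_*^2\tau^2\le16$. The bound on $\#\mathcal N$ gives $\bar t\le C\Lambda_*$. Since $\Lambda_*\le nK_*^{-2s}=o(n)$, we have $t\le m/4$. The right-hand side of (A2) is again at most $C\rho_n^2$. Lemma A2 gives the power bound in both cases.

Finally, let $s\ge1$ and $\Lambda_2(K_*)<\Lambda_1(K_*)$. Then (3) gives $K_*^{-2}\ge K_*^{-2s}\ge p/n$. Hence $\Lambda_1(K_*)\le e\le e\Lambda_2(K_*)$, and the first case applies. □

#### Appendix A.2.4. Proof of Proposition 1

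The size bound follows from Theorem 1 and the union bound. For power, round the cutoff in the preceding proof down to a power of two. This multiplies $K^{-2s}$ by at most $4^s$. The smaller level adds at most $C\log\log n$ to $t$. Thus $t\le m/4$ still holds, and the right-hand side of (A2) is at most $C\rho_n^2\log\log n$. □

### Appendix A.3. Proof of Theorem 2(ii)

Let $\Omega$ be a Meyer scaling function [24]. It is a real Schwartz function, its integer translates are orthonormal, and $\hat\Omega$ is supported in $[-4\pi/3,4\pi/3]$. For an integer $J$, put $K=20J$ and $a=c_2K^{-s}$, where $c_2\in(0,1]$ is fixed. For $\xi\in\mathbb R^J$ define

$$A_\xi(x)=a\sum_{j=1}^J\xi_j\Omega(Jx-j),\qquad Q(y)=\cos y+\cos2y+\sin3y,\qquad g_\xi(x)=A_\xi(x)Q(Kx).$$

The spectrum of $A_\xi$ lies in $[-K/4,K/4]$, and $\|A_\xi\|_2=a|\xi|/\sqrt J$. The spectrum of $g_\xi$ lies in $\{|\omega|\ge3K/4\}$.

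The proof requires three lemmata.

**Lemma A3.** *Let $A=A_\xi$ with $\xi\in\{-1,1\}^J$, or let $A\equiv a$ with $K$ any large number. Put $g(x)=A(x)Q(Kx)$ and $f=\varphi(1+g)/(1+\int\varphi g)$. For large $K$, uniformly in $\xi$:*

*(a) $|g|\le1/2$, and $|Eg(Z)|\le e^{-K^2/8}$ for every centered normal $Z$ with variance at least $1/2$;*

*(b) $f\le3\varphi$ and $f\in\mathcal F(s,L_0(s))$;*

*(c) $\Delta(f)\ge ca$.*

Denote by $f_\xi$ the density obtained from $A_\xi$. Let $\mathbf X$ be the $n\times p$ standard normal design matrix, and let $H$ be the projection on its column space. Write $\mathbf U$ for the error vector and $\mathbf r=(I-H)\mathbf U$.

**Lemma A4.** *Let $\mathbf U,z,\tilde z$ be independent $N(0,I_n)$ vectors, independent of $H$. For every nonnegative measurable $F$,*

$$EF(\mathbf r+Hz,\ \mathbf r+H\tilde z)\le\sqrt2\,EF(\sqrt w\,z+\sqrt u\,\tilde z,\ \sqrt w\,z-\sqrt u\,\tilde z),$$

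*where $(u,w)$ is independent of $(z,\tilde z)$, $2u\sim\mathrm{Beta}(p/2,(n-p)/2)$, and $w$ is a random variable in $[1/2,1]$.*

**Lemma A5.** *Let $\mathcal L$ be the likelihood ratio of $(\mathbf X,\mathbf r)$ for the uniform mixture over the error densities $f_\xi$, against the error density $\varphi$. Put $D=pK^2/n$, $\lambda=na^2$ and $\lambda_0=\min(\lambda,\lambda^2/K)$. There is an absolute constant $c_0\in(0,1)$ such that, if $K^2\ge16\log n$ and*

$$\lambda_0\le c_0\min\{e^{c_0D},\ p\log(e+D)\}, \tag{A5}$$

*then $E_\varphi\mathcal L^2\le8$ for large $n$.*

#### Appendix A.3.1. Proof of Lemma A3

Rapid decay of $\Omega$ gives $\sup|A|\le Ca$, which tends to zero. In both cases $A$ is the Fourier transform of a measure on $[-K/4,K/4]$ with total variation at most $a\sqrt K$. Hence $|Eg(Z)|\le3a\sqrt Ke^{-9K^2/64}$. This proves (a) and $f\le3\varphi$.

Let $h=\varphi A$. The same representation gives

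$$|\hat h(v)|\le a\sqrt K\,e^{-v^2/8}\quad\text{for }|v|\ge K/2. \tag{A6}$$

Also $ca\le\|h\|_2\le a$. For $A_\xi$, the lower bound holds because $\int_{|x|>2}A_\xi^2\le Ca^2/J^2$. Therefore

$$\int|\omega|^{2s}|\widehat{\varphi g}(\omega)|^2d\omega\le C\int(K+|v|)^{2s}|\hat h(v)|^2dv\le CK^{2s}a^2\le C,$$

with $C$ depending only on $s$. This proves (b).

For (c), remove from $\varphi$ and $h$ all frequencies outside $[-K/2,K/2]$. By (A6), this changes $\varphi+hQ(K\cdot)$ by $o(a)$ in $L^2$, and so changes its value of $\Delta$ by $o(a)$. For $|v|<K/2$, the modified function has Fourier transform $\hat h(v)/2$, $\hat h(v)/2$ and $i\hat h(v)/2$ at $K+v$, $2K+v$ and $3K+v$, respectively.

Put $x=\arg\hat h(v)-v\theta$ and $y=K\theta$. These three frequencies contribute

$$\tfrac14|\hat h(v)|^2\{\sin^2(x-y)+\sin^2(x-2y)+\cos^2(x-3y)\}$$

to the last integral in (1). If the first two terms in braces vanish, the third equals one. By periodicity and compactness, their sum is bounded below by a positive absolute constant. Integrating over $v$ proves (c). □

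#### Appendix A.3.2. Proof of Lemma A4

Let $U_+$ and $U_-$ be the half-sum and half-difference of $\mathbf r+Hz$ and $\mathbf r+H\tilde z$. Given $H$, they are independent centered normal vectors with covariance matrices $I-H/2$ and $H/2$. Their unconditional joint law is invariant under simultaneous rotations.

In particular, $U_-$ is spherically symmetric and $|U_-|^2$ is distributed as $\chi_p^2/2$. By (F4), $U_-$ has the law of $\sqrt u\,\tilde z$.

Put $\nu=U_-/|U_-|$, which lies in the range of $H$. Write $U_+=\kappa\nu+U_\perp$ with $U_\perp\perp\nu$. Given $(H,U_-)$, the variables $\kappa$ and $|U_\perp|^2$ are independent, with laws $N(0,1/2)$ and $\chi^2_{n-p}+\chi^2_{p-1}/2$. These laws do not depend on $(H,U_-)$. By rotation invariance, the direction of $U_\perp$ given $(U_-,\kappa,|U_\perp|)$ is uniform in $\nu^\perp$.

By (F4) again, $\chi^2_{n-p}+\chi^2_{p-1}/2$ has the law of $w\chi^2_{n-1}$ with independent factors. Here $w=1-B/2$ and $B\sim\mathrm{Beta}((p-1)/2,(n-p)/2)$, with $B=0$ if $p=1$. Thus, given $U_-$ and $w$, the vector $U_\perp$ may be taken to be normal on $\nu^\perp$ with variance $w$ in each direction.

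Since $1/2\le w\le1$, the $N(0,1/2)$ density of $\kappa$ is at most $\sqrt2$ times the $N(0,w)$ density. After this replacement, $U_+$ is $N(0,wI_n)$ given $(U_-,w)$. □

#### Appendix A.3.3. Proof of Lemma A5

Put $G(x)=E_\xi\prod_i(f_\xi/\varphi)(x_i)$. Then $\mathcal L=E_zG(\mathbf r+Hz)$, so

$$E_\varphi\mathcal L^2=E\,G(\mathbf r+Hz)\,G(\mathbf r+H\tilde z).$$

Apply Lemma A4. Given $(u,w)$, the $n$ coordinate pairs are now independent copies of $(Z_++Z_-,Z_+-Z_-)$, with independent $Z_+\sim N(0,w)$ and $Z_-\sim N(0,u)$. Define the $J\times J$ matrix $\Gamma$ by

$$\xi'\Gamma\tilde\xi=E\{g_\xi(Z_++Z_-)\,g_{\tilde\xi}(Z_+-Z_-)\mid u,w\}.$$

By Lemma A3(a), $\int\varphi g_\xi$ and the conditional means of $g_\xi(Z_+\pm Z_-)$ are at most $n^{-2}$ in absolute value. Using $1+x\le e^x$, we obtain

$$E_\varphi\mathcal L^2\le\{\sqrt2+o(1)\}\,E\exp(n\xi'\Gamma\tilde\xi), \tag{A7}$$

where $\xi$ and $\tilde\xi$ are independent uniform sign vectors.

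For arbitrary real $\xi,\tilde\xi$, Fourier inversion gives

$$\xi'\Gamma\tilde\xi=\frac1{4\pi^2}\iint\hat g_\xi(\omega)\,\hat g_{\tilde\xi}(\tilde\omega)\,e^{-w(\omega+\tilde\omega)^2/2-u(\omega-\tilde\omega)^2/2}\,d\omega\,d\tilde\omega .$$

On the support of the integrand, $(\omega+\tilde\omega)^2+(\omega-\tilde\omega)^2\ge2K^2$. Since $u\le1/2\le w$, the exponential is at most $e^{-uK^2/2}e^{-(\omega+\tilde\omega)^2/8}$. Young's inequality and $\|g_\xi\|_2\le3a|\xi|/\sqrt J$ yield

$$\|\Gamma\|_{\rm op}\le Ca^2e^{-uK^2/2}/J .$$

The average of $\exp(n\xi'\Gamma\tilde\xi)$ over signs is at most $\exp(nJ\|\Gamma\|_{\rm op})$. Because $\cosh x\le e^{x^2/2}$, it is also at most $\exp(n^2J\|\Gamma\|_{\rm op}^2/2)$. With $y=2un/p$, it follows that

$$E\exp(n\xi'\Gamma\tilde\xi)\le E\exp\big(C\lambda_0e^{-Dy/4}\big).$$

By (F4), $\Pr(y\le y_0)\le(ey_0)^{p/2}$ for $y_0<1$. Put $y_1=e^{-2}$ and $y_2=e^{-2}(e+D)^{-1/2}$. Take $c_0\le e^{-2}/4$ sufficiently small, and split the last expectation into three parts.

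1. On $y\ge y_1$, the first bound in (A5) makes the exponent at most one. The contribution is at most $e$.
2. On $y_2\le y<y_1$, the exponent is at most $Cc_0p\log(e+D)e^{-Dy_2/4}$. This is at most $p/2$, since $\log(e+D)e^{-Dy_2/4}$ is bounded in $D$. The event has probability at most $e^{-p/2}$, so the contribution is at most one.
3. On $y<y_2$, the exponent is at most $(p/4)\log(e+D)$ and the probability is at most $(e+D)^{-p/4}$. The contribution is at most one.

Since $\sqrt2(e+2)<8$, the lemma follows from (A7). □

#### Appendix A.3.4. Proof of Theorem 2(ii)

Let $k=\lceil2\varepsilon^{-2}\log64\rceil$ and $N=kn$. Let $K$ be the smallest multiple of 20 with $K^2\ge\max(k/c_0,32)K_*^2$. By Lemma A3, every $f_\xi$ belongs to $\mathcal F(s,L)$ and has $\Delta(f_\xi)\ge c\rho_n$.

We check the conditions of Lemma A5 at sample size $N$. By (A1), $K^2\ge16\log N$ for large $n$. Also $pK^2/N\ge D_*/c_0$, so the minimum in (A5) is at least $\Lambda_*$. By (3),

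$$\lambda=Na^2\le kc_2^2\big(\Lambda_*+\sqrt{K_*\Lambda_*}\big).$$

If $\Lambda_*\ge K_*$, then $\lambda\le2kc_2^2\Lambda_*$. Otherwise $\lambda^2/K\le4k^2c_2^4\Lambda_*$. Hence (A5) holds for a sufficiently small $c_2$.

Suppose that the given test has power above $\alpha+\varepsilon$ at every $f_\xi$ and every $|\beta|\le n$. Apply it to $k$ independent samples, and reject if the proportion of rejections exceeds $\alpha+\varepsilon/2$. By Hoeffding's inequality, the resulting test $\Psi$ on $N$ observations has both error probabilities at most $1/64$.

Draw $\beta$ from $N(0,(\log n)^2I_p)$, so that $\Pr(|\beta|>n)\to0$. The response vector is $\mathbf r+\mathbf X(\beta+v)$, where $v=(\mathbf X'\mathbf X)^{-1}\mathbf X'\mathbf U$. Rotation invariance of $\mathbf X$ gives

$$E|v|^2=E(U^2)\,\frac{p}{N-p-1}\le1$$

under $\varphi$ and under every $f_\xi$. Given $(\mathbf X,\mathbf U)$, the laws of $\beta+v$ and $\beta$ differ in total variation by at most $|v|/\log n$.

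Consequently, for large $n$, the test $\tilde\Psi(\mathbf X,\mathbf r)=E_\beta\Psi(\mathbf X,\mathbf r+\mathbf X\beta)$ satisfies $E_\varphi\tilde\Psi\le1/32$ and $E_\varphi(\tilde\Psi\mathcal L)\ge31/32$. But the Cauchy–Schwarz inequality and Lemma A5 give $E_\varphi(\tilde\Psi\mathcal L)\le\sqrt{8/32}=1/2$. This is a contradiction. □

### Appendix A.4. Proof of Corollary 1

Put $K_0=n^{2/(4s+1)}$, so that $pK_0^2/n=pn^{-\gamma_1}$. If this quantity is bounded, then $\Lambda_*$ is bounded by (A1), and (3) gives $K_*\asymp K_0$. Conversely, $K_*\asymp K_0$ and (3) force $\Lambda_*$ to be bounded. Then $D_*$ is bounded, and so is $pK_0^2/n$.

For the table, note that $K_*=\max(K_1,K_2)$, where $K_j$ solves (3) with $\Lambda_j$ in place of $\Lambda$. Let $\gamma>\gamma_1$. At $K^2=y(n/p)\log n$ we have $\Lambda_1=n^y$, and $K^{2s+1/2}$ is smaller than $n$ by a power of $n$. Taking $y$ small, and then $y=1$, shows that $K_1^2\asymp(n/p)\log n$.

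Next, put $\ell=\log(e+pK_2^2/n)\in[1,C\log n]$. Solving (3) gives

$$K_2^{-2s}\asymp\big(\sqrt{p\ell}/n\big)^{4s/(4s+1)}+p\ell/n .$$

If $s\ge1$, $\gamma\le\gamma_2$ or $\gamma=1$, this is at least a constant multiple of $(p/n)^s$. Then $K_*\asymp K_1$, which is regime II.

In the remaining cases both terms are smaller than $(p/n)^s$ by a power of $n$. Hence $K_*=K_2$ and $\ell\asymp\log n$. The first term dominates if $\gamma<\gamma_3$, and the second dominates if $\gamma\ge\gamma_3$. □

### Appendix A.5. Proof of Theorem 3

(i) Take the true $\vartheta$. Condition on the second part, the regressors and the values $|Y_i-Z_i'\vartheta|$. Then $T^c$ is a weighted sum of independent fair signs, and the weights have Euclidean norm $V^c$. Hoeffding's inequality and a union bound over $\mathcal B_3$ give the result.

(ii) Since $\Delta(f)\le2\sqrt L$, we may assume that $\bar\rho_n\le1$. The choice of $K$ and $s\ge1/2$ then give

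$$Kp\log n\le n,\qquad p\log n+\sqrt{Kp\log n}\le2n\bar\rho_n^2. \tag{A8}$$

**Step 1: a bound on characteristic functions.** Let $\phi$ be the characteristic function of a centered linear combination of $X$. We claim that

$$|1-\phi|\le C(1-|\phi|). \tag{A9}$$

The zero combination is trivial, so rescale to unit variance. Then $|1-\phi(\omega)|\le2\min(\omega^2,1)$.

The difference $\tilde W$ of two independent copies has density at most $L$, and $\Pr(|\tilde W|\le2)\ge1/2$. For $\omega\neq0$, consider the $x\in[-2,2]$ for which $\omega x$ is within $\min(|\omega|,1)/(16L)$ of $2\pi\mathbb Z$. They form a set of measure at most $1/(4L)$. With probability at least $1/4$, $\tilde W$ lies in $[-2,2]$ and outside this set. Hence

$$1-|\phi(\omega)|^2=E(1-\cos\omega\tilde W)\ge c\min(\omega^2,1),$$

which proves (A9).

**Step 2: the signal.** Write $\mu=E\zeta_i$, and note that

$$2i\zeta_i(\omega)=e^{i\omega(Y_i-X_i'b)}-e^{i\omega(2Z_i'\vartheta-Y_i-X_i'b)}. \tag{A10}$$

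First take $b=\beta$. Put $\theta=E(Z'\vartheta-X'\beta)$ and $z=e^{-i\omega\theta}\hat f(\omega)$. Then $2|\mu(\omega)|=|z-\bar z\phi(\omega)|$ for a $\phi$ as in Step 1. By (A9),

$$|z-\bar z|\le|z-\bar z\phi|+C|z|(1-|\phi|)\le(1+C)|z-\bar z\phi| .$$

Thus $\|\mu\|^2\ge c\{\pi\Delta^2(f)/4-LK^{-2s}\}$ for every $\vartheta$.

Now fix $b\in\mathcal B_3$ with $|b-\beta|\le n^{-2}$. This changes $\mu$ by at most $CK^{3/2}n^{-2}\le C\bar\rho_n$ in norm. Therefore $\|\mu\|\ge c\Delta(f)-C\bar\rho_n$, uniformly in $\vartheta$.

**Step 3: the noise.** Both variables in the exponents of (A10) have densities at most $L$. Plancherel's identity gives $E\langle u,\zeta_i\rangle^2\le C\|u\|^2$, and clearly $\|\zeta_i\|\le\sqrt K$.

Let $x=Cp\log n$, so that $xK\le Cn$ by (A8). Apply (F2) and (F1), conditioning on the second part when treating the third. For fixed $\vartheta$, with probability at least $1-7e^{-x}$,

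$$\|S_2-\mu\|\le C\sqrt{(K+x)/n},\qquad|\langle\mu,S_2-\mu\rangle|\le C\|\mu\|\sqrt{x/n},$$

$$|\langle S_2,S_3-\mu\rangle|\le C\|S_2\|\sqrt{x/n},\qquad V^c\le C\|S_2\|/\sqrt n .$$

If $\Delta(f)/\bar\rho_n$ exceeds a large constant, these bounds, Step 2 and (A8) give

$$T^c-\sqrt{2t}\,V^c\ge\|\mu\|^2/2\ge1/n .$$

Choose the constant in $x$ large. With probability tending to one, this inequality then holds throughout an $n^{-7}$-net of $\Theta$ with at most $(3n^8)^{p+1}$ points.

Also $\max_i|Z_i|\le n^2$ with probability tending to one. The map $\vartheta\mapsto\zeta_i$ has Lipschitz constant at most $K^{3/2}|Z_i|$. Passing to the nearest net point therefore changes $T^c-\sqrt{2t}\,V^c$ by $o(1/n)$. The difference is thus positive on all of $\Theta$. □

### Appendix A.6. Proof of Theorem 4

Choose $y\in(0,1)$ with $\sqrt{ey}\le\varepsilon/2$, and put $K^2=(8/y)(n/p)\log n$. Let $f$ be the density of Lemma A3 with $A\equiv a=K^{-s}$. It belongs to $\mathcal F(s,L)$ and has the required asymmetry.

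Work under normal errors. The centered regressors span a uniformly distributed $p$-dimensional subspace of $\mathbf 1^\perp$. Given the error mean $\bar U$ and the residual vector $\hat U$, the remaining component of $\mathbf U$ is spherically symmetric in $\{\mathbf 1,\hat U\}^\perp$, with squared norm $\chi_p^2$. By (F4), we may write

$$\mathbf U=\bar U\mathbf 1+\hat U+\sqrt B\,\Pi z .$$

Here $\Pi$ projects on $\{\mathbf 1,\hat U\}^\perp$, $z\sim N(0,I_n)$ and $B\sim\mathrm{Beta}(p/2,(n-2-p)/2)$. The variables $z$, $B$ and $(\bar U,\hat U)$ are independent. Put

$$\mathcal L=E\Big\{\prod_i(f/\varphi)(U_i)\ \Big|\ \bar U,\hat U,B\Big\},\qquad\mathcal E=\Big\{B\ge\frac{yp}n,\ \ \sum_i\hat U_i^4\le\frac{4|\hat U|^4}n\Big\}.$$

The direction of $\hat U$ is uniform in $\mathbf 1^\perp$, so its sample kurtosis converges in probability to three. With (F4), this gives $\Pr(\mathcal E^c)\le\varepsilon/2+o(1)$.

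Expand

$$\prod_i\{1+aQ(KU_i)\}=\sum_{\kappa\in\{-3,\dots,3\}^n}d_\kappa\,e^{iK\kappa'\mathbf U}.$$

Then $d_0=1$, and the sum of $|d_\kappa|$ over all $\kappa$ with $j$ nonzero entries is $\binom nj(3a)^j$. The conditional expectation of the term indexed by $\kappa$ has modulus $|d_\kappa|\exp(-BK^2|\Pi\kappa|^2/2)$.

On $\mathcal E$, for $1\le j\le n/25$, the Cauchy–Schwarz inequality gives

$$|\Pi\kappa|^2=|\kappa|^2-\frac{(\kappa'\mathbf 1)^2}{n}-\frac{(\kappa'\hat U)^2}{|\hat U|^2}\ge|\kappa|^2\Big(1-\frac jn-2\sqrt{\frac jn}\Big)\ge\frac j2 .$$

These terms total at most $(1+3an^{-2})^n-1=o(1)$. The terms with $j>n/25$ total at most $\sum_{j>n/25}(75ea)^j=o(1)$, because $a\to0$. Lemma A3(a) gives $(1+\int\varphi g)^n\to1$. Hence $\mathcal L=1+o(1)$ uniformly on $\mathcal E$.

For any test $\Psi$ based on $\hat U$, it follows that

$$E_f(1-\Psi)=E_\varphi\{(1-\Psi)\mathcal L\}\ge E_\varphi(1-\Psi)-\varepsilon/2-o(1).$$

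This proves the theorem. □
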